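# An Explicit Solution for the Symmetric Two-Bidder All-Pay Auction with an Unknown Common Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the symmetric two-bidder all-pay auction when private values are correlated through an unknown common floor. The distributions of the floor and of the underlying values are arbitrary, subject to a finite mean value, and the correlation may be too strong for monotone bidding. With $n$ types, an explicit procedure of at most $n$ stages gives the equilibrium. General distributions are solved by its limit. Under a continuity and an ordering condition on the primitives, the possibly mixed equilibrium has a closed form. In every such model, revenue exceeds second-price revenue by at least the surplus lost to misallocation, and full disclosure of the floor minimizes revenue among public signals about it. Two results concern conditionally i.i.d. types more generally. Bids first-order stochastically dominate those under independence. With finitely many types and a nonsingular joint probability matrix, the concavity behind the solution holds for all values exactly when the inverse matrix has no positive off-diagonal entry.

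## 1 Introduction

Rivals in a contest often have correlated stakes. A firm that values a patent highly has reason to think that its competitor does too. In an all-pay auction, a high value then encourages bidding, while the news it carries discourages bidding. Krishna and Morgan (1997) solve the symmetric auction under a condition that makes the first force prevail, and Siegel (2014) and Lu and Parreiras (2017) develop the monotone theory for asymmetric bidders. When the second force prevails, different types randomize over overlapping ranges of bids. The existing solutions for that case concern finitely many types, and often only two.

The main result (Theorem 1) solves the auction, whichever force prevails, for a nonparametric family of symmetric models. Values are drawn independently from a base distribution truncated below at a floor that neither bidder observes. The base distribution and the distribution of the floor are both free. The theorem gives a finite procedure for discrete models and obtains all other models as limits. Under two conditions that can be checked on the primitives, it gives a closed form. I know of no earlier explicit solution of the non-monotone case for a nonparametric class of continuous private-value distributions.

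The starting point is Ding (2026), who solves the asymmetric auction with arbitrary independent values. His proof rests on the convexity of bids in quantiles or, equivalently, the concavity of the winning probability in the bid. He observes that the argument need not apply under correlation, because different types face different bid distributions, and he leaves that case open. I show that with a common floor all these distributions are concave at once. The equilibrium can then be built upward from the zero bid. At each bid, a concave envelope of the remaining types determines which of them are active and at what rates.

Theorem 2 identifies how far this concavity extends. In finite, conditionally i.i.d. models with a nonsingular joint probability matrix, it holds for every assignment of values if and only if the inverse matrix has nonpositive off-diagonal entries. The same procedure then solves the auction.

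The closest work on non-monotone equilibria is as follows. Rentschler and Turocy (2016) give an algorithm for the symmetric equilibria of general finite two-bidder models. Liu and Chen (2016) and Chi, Murto and Välimäki (2019) solve models with binary types. Chi (2018) obtains equilibrium payoffs for a binary common value and discrete signals. Relative to this work, I treat arbitrary value distributions, including continuous ones, at the cost of restricting the form of the dependence.

The remaining results are comparative statics. Theorem 3 shows that in every conditionally i.i.d. model, bids stochastically dominate those under independence. Theorem 4 shows that with a common floor the all-pay auction earns at least as much as the second-price auction, and strictly more whenever it misallocates the prize. Chi, Murto and Välimäki (2019) obtain a ranking of this kind for two bidders with two types. The ranking of Krishna and Morgan (1997) is against the first-price auction and requires their monotonicity condition.

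Several tools are borrowed. The strategic equivalence with a zero-sum game follows Moulin and Vial (1978) and, for all-pay auctions, Pavlov (2023). The finite procedure is an instance of the simultaneous eating algorithm of Bogomolnaia and Moulin (2001). Least majorants and the sign condition on the inverse matrix come from potential theory (Dellacherie, Martínez and San Martín, 2014).

Section 2 presents the solution, Section 3 derives the comparative statics, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 The Explicit Equilibrium

Two bidders compete for one prize. Bidder $i$ observes a type $s_i$ in a standard Borel space and has value $v(s_i)>0$, where $v$ is measurable and $\mathbb E[v]<\infty$. The types are *conditionally i.i.d.*: they are independent and identically distributed given an unobserved state $\theta$. Both bidders pay their nonnegative bids, the higher bid wins, and ties are broken evenly. In an equilibrium, almost every type randomizes over best responses.

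Let $G_\theta$ be a bidder's bid c.d.f. in state $\theta$. An opponent of type $s$ faces the c.d.f. $W_s(b)=\mathbb E[G_\theta(b)\mid s]$. The following preliminary result allows us to work with a single equilibrium.

**Lemma 1.** *Suppose types are conditionally i.i.d.*

(i) *Up to null sets of states, $G_\theta$ is continuous and is the same for both bidders and in all equilibria. Hence all equilibria have the same interim payoffs, expected revenue and expected surplus.*

(ii) *In equilibrium, $\mathbb E[v(s_i)\mathbf 1\{b_i\in J\}]\le |J|$ for every interval $J$ of length $|J|$.*

The proof is in Appendix A.1.

In a *floor model*, the state $\theta$ lies in $[0,1)$ and has $0$ in its support. Given $\theta$, types are uniform on $(\theta,1)$. The function $v$ is nondecreasing and serves as the quantile function of the base distribution. The joint density of types is

$$r(\min\{s_1,s_2\}),\qquad r(s)=\mathbb E\big[(1-\theta)^{-2}\mathbf 1\{\theta<s\}\big].$$

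Every positive nondecreasing $r$ that makes this a probability density arises in this way, up to a null set. The primitives are therefore two positive nondecreasing functions, $r$ and $v$. Independence is the case $r\equiv1$.

After a change of variables, floor models include:

- a common shock plus independent exponential noise;
- Pareto values with a common unknown scale bounded away from zero;
- every symmetric two-value prior with full support and nonnegative correlation;
- values uniform between zero and an unknown ceiling bounded away from zero.

The last case follows from the identity $B(\max\{x,y\})=B(x)B(y)\min\{1/B(x),1/B(y)\}$ for positive nonincreasing $B$.

Define

$$N(s)=\int_0^s r(t)\,dt,\qquad \Phi(s)=N(s)+(1-s)r(s),\qquad \gamma(s)=\frac{\Phi(s)}{v(s)}.$$

The function $\Phi$ is the marginal density of a type. Write $\Gamma(s,\cdot)$ for the bid c.d.f. of type $s$, and identify a strategy with the measure $\mu(ds,db)=\Gamma(s,db)\,ds$. If the opponent uses $\mu$ and has no bid atoms, type $s$ earns

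$$\frac1{\gamma(s)}\int\min\{r(s),r(t)\}\,\mu(dt\times[0,b])-b \tag{1}$$

from the bid $b$.

The solution uses a bidding rate for each set $S$ of types. For $k>0$, let

$$\lambda_S(k)=\sup_{s\in S}\frac{(\gamma(s)-k)^+}{r(s)},$$

and let $y_S(k)$ be a maximizer when $\lambda_S(k)>0$. Maximizers exist for all the sets used below. Define a measure on types by

$$\omega_S(D)=\int_{\{k:\ \lambda_S(k)>0,\ y_S(k)\in D\}}\frac{dk}{r(y_S(k))}. \tag{2}$$

For the closed form, set $0/0=0$ and define

$$d(s)=\sup_{t>s}\frac{(\gamma(t)-\gamma(s))^+}{r(t)-r(s)},\qquad K(s)=\gamma(s)-r(s)d(s),$$

$$M(x,s)=\sup_{y\in[x,s],\ y>0}K(y),\qquad T(s)=\int_0^s\frac{r(x)}{M(x,s)}\,dx. \tag{3}$$

Appendix A.2 shows that $K>0$ and $T\le v$.

**Theorem 1.** *Every floor model has a symmetric equilibrium, given as follows.*

(i) *Finitely many types. Suppose $(r,v)$ takes $n$ distinct values, on intervals of lengths $m_1,\dots,m_n>0$, and treat each interval as one type. Start at $b=0$ with residual masses $h_j=m_j$. Let $S(b)$ be the set of types with positive residual mass. As $b$ rises, reduce each $h_j$ at rate $\omega_{S(b)}(j)$. After at most $n$ changes, $S(b)$ is empty. In equilibrium, type $j$ bids with density $\omega_{S(b)}(j)/m_j$.*

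(ii) *Arbitrary distributions. For $n\ge2$, replace $r(s)$ and $v(s)$ by their values at $\max\{\lfloor ns\rfloor,1\}/n$, and normalize the density. The strategies $\mu_n$ from part (i) form a tight sequence, and every weak limit point is a symmetric equilibrium of the original model.*

(iii) *Closed form. Suppose $r$, $v$ and $K$ are continuous on $(0,1)$ and $T$ is nondecreasing. Let $e(b)=\inf\{s:T(s)>b\}$. Then an equilibrium strategy is determined by*

$$\int_0^s r(t)\,\Gamma(t,b)\,dt=\int_0^{\min\{b,T(s)\}}M(e(x),s)\,dx. \tag{4}$$

**Remark 1.** If $r$ is strictly increasing, the equilibrium strategy is unique up to null sets. The state then has full support, so Lemma 1 determines $\int_\theta^1\Gamma(t,b)\,dt$ for a dense set of $\theta$.

**Remark 2.** In a floor model, the Krishna–Morgan condition says that $\gamma$ is nonincreasing. Then $K=\gamma$, and (4) has type $s$ bid $T(s)=\int_0^s v\,r/\Phi$, which is their formula. Setting $r\equiv1$ gives the symmetric case of Ding's (2026) formula.

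The proof is in Appendix A.2, and its idea is geometric. Suppose that the opponent's types place mass near the bid $b$ at rates $\omega$. By (1), the marginal payoff of type $s$ is $\psi(r(s))/\gamma(s)-1$, where

$$\psi(\rho)=\int\min\{\rho,r(t)\}\,\omega(dt).$$

The function $\psi$ is concave and nondecreasing, and it bends only at active types. The rates (2) make $\psi$ the lowest such function lying above the points $(r(s),\gamma(s))$ of the remaining types. Active types lie on this envelope and are indifferent. Remaining types below it want to bid more. As types use up their mass, the envelope can only fall. Every type's payoff is therefore concave, so local indifference implies global optimality.

**Example 1.** Let values be uniform on $[x,2]$, where the floor $x$ has density $3(2-x)^2$ on $[1,2]$. Then $r(s)=3s$ and $v=1+s$. The function $\gamma=\frac32(4-v-3/v)$ is concave and peaks at $v=\sqrt3$, so the Krishna–Morgan condition fails. We have $K=\frac92(1-1/v)^2$ below the peak and $K=\gamma$ above it. Hence

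$$T=\begin{cases}v^2/3, & v\le\sqrt3,\\[4pt] 1+\displaystyle\int_{\sqrt3}^{v}\frac{2w}{3-w}\,dw, & v>\sqrt3.\end{cases}$$

Differentiating (4) in $s$ gives the strategy. A bidder with $v\le\sqrt3$ bids uniformly on $[0,v^2/3]$ with probability $1/v$, and bids exactly $v^2/3$ otherwise. All these types earn zero. A bidder with $v>\sqrt3$ bids $T$.

The next result describes the reach of the method. Consider a finite, conditionally i.i.d. model with joint probability matrix $\Pi$ and marginal probabilities $\pi_s$. No order on types is assumed. Put $c_s=\pi_s/v(s)$.

**Theorem 2.** *Suppose $\Pi$ is nonsingular. The following are equivalent.*

(a) *For every assignment of positive values to types, there is a symmetric equilibrium in which every $W_s$ is concave on $[0,\infty)$.*

(b) *No off-diagonal entry of $\Pi^{-1}$ is positive.*

*Under (b), for each set $S$ there is a componentwise least vector $\psi_S$ with $\Pi^{-1}\psi_S\ge0$ and $\psi_S\ge c$ on $S$. The equilibrium is given by the procedure of Theorem 1(i), with initial masses equal to one and rates $\Pi^{-1}\psi_S$.*

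The proof is in Appendix A.3. Condition (b) also covers mixtures of independence and perfect correlation. If types coincide with probability $p>0$ and are otherwise independent, every off-diagonal entry of $\Pi^{-1}$ equals $-(1-p)/p$.

Under independence, the equilibrium is unique even for asymmetric bidders. Under correlation, symmetry cannot be dropped from Lemma 1(i).

**Example 2.** Each bidder's type is $L$ or $H$ with equal probability, and the types agree with probability $2/3$. Bidder 1's values are $(4/5,\,4)$ and bidder 2's are $(1,2)$.

Let bidder 1's types bid uniformly on $[0,2/3]$ and $[2/3,2]$, respectively. Bidder 2's best responses are then $[0,2/3]$ for type $L$ and $[0,2]$ for type $H$. Let her type $H$ spread mass $1/2$ uniformly on $[2/3,2]$. On $[0,2/3]$, choose any densities $g_L,g_H$ with masses $1$ and $1/2$ such that $2g_L+g_H=15/4$.

Bidder 1's payoff is then flat and later decreasing for type $L$, and increasing and later flat on $[0,2]$ for type $H$. Every such choice is therefore an equilibrium. Bidder 2's unconditional density on $[0,2/3]$ is $(15/4-g_L)/2$, so revenue varies across these equilibria.

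## 3 Comparative Statics

This section compares the auction first with its independent counterpart and then with the second-price auction. The second comparison is then applied to disclosure.

### 3.1 Intensity of Bidding

Correlation can lead high types to submit very low bids, as in Example 1. Its effect on the overall bid distribution nevertheless has a definite sign, and this does not require a common floor.

**Theorem 3.** *Suppose types are conditionally i.i.d. In every equilibrium, each bidder's bid distribution first-order stochastically dominates the equilibrium bid distribution under independent values with the same marginal. Expected revenue is weakly higher, and each bidder's ex ante payoff is weakly lower, than under independence.*

*Proof.* Let $Q$ be the quantile function of the marginal value distribution. Under independence, quantile $p$ bids $\int_0^pQ$ (Ding, 2026, Theorem 1). Let $G$ be the bid c.d.f. under correlation. An event of probability $p$ contributes at least $\int_0^pQ$ to the expected value. Thus Lemma 1(ii) gives

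$$\int_0^{G(b)}Q(p)\,dp\le\mathbb E[v(s_i)\mathbf 1\{b_i\le b\}]\le b.$$

Hence $G^{-1}(p)\ge\int_0^pQ$, which proves the claims about bids and revenue.

If $F_\theta$ is the value c.d.f. in state $\theta$, then $\mathbb E[F_\theta^2]\ge(\mathbb E F_\theta)^2$. Correlation therefore weakly lowers the expected highest value. The independent auction is efficient, so surplus weakly falls. The two bidders' payoffs are equal and sum to surplus minus revenue. ∎

### 3.2 Revenue Comparison

A non-monotone equilibrium sometimes gives the prize to the bidder with the lower value. Let $\mathrm{Rev}$ be expected all-pay revenue, and define the efficiency loss

$$\mathcal L=\mathbb E[\max\{v_1,v_2\}]-\mathbb E[\text{winner's value}].$$

Truthful bidding in the second-price auction yields $\mathbb E[\min\{v_1,v_2\}]$.

**Theorem 4.** *In every equilibrium of every floor model,*

$$\mathrm{Rev}\ \ge\ \mathbb E[\text{loser's value}]\ =\ \mathbb E[\min\{v_1,v_2\}]+\mathcal L .$$

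The proof, in Appendix A.4, establishes the inequality bid by bid along the procedure of Theorem 1.

Relative to the second-price auction, the bidders jointly lose at least $2\mathcal L$. They bear the whole cost of misallocation and transfer at least as much again to the seller. In Example 1, the largest feasible surplus is $1.75$, the second-price auction earns $1.5$, and the all-pay auction earns about $1.70$.

Types in a floor model are affiliated. Under affiliation, the symmetric increasing equilibrium of the first-price auction earns no more than the second-price auction (Milgrom and Weber, 1982). Theorem 4 therefore ranks the all-pay auction weakly above that equilibrium too.

### 3.3 The Least Profitable Disclosure Policy

Suppose the seller can commit to a public signal about the floor, independent of the types given $\theta$. The linkage principle of Milgrom and Weber (1982) favors full disclosure in the standard auctions. Here full disclosure is the worst policy.

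**Corollary 1.** *In a floor model, full disclosure of $\theta$ minimizes expected all-pay revenue among all public signals about $\theta$.*

*Proof.* A signal changes only the distribution of the floor. After the type interval is rescaled, almost every posterior is again a floor model. By Theorem 4 and iterated expectations, every signal yields at least $\mathbb E[\min\{v_1,v_2\}]$. Under full disclosure, values are i.i.d. with some quantile function $Q_\theta$. Revenue in state $\theta$ is then $2\int_0^1(1-p)Q_\theta(p)\,dp=\mathbb E[\min\{v_1,v_2\}\mid\theta]$. ∎

The posteriors in this argument are unrestricted and may violate the Krishna–Morgan condition. This is why the argument needs Theorem 4 for arbitrary distributions.

## 4 Conclusion

The symmetric two-bidder all-pay auction with an unknown common floor can be solved without monotone bidding. The winning probability remains concave in the bid for every type, and this allows the equilibrium to be constructed in a single upward pass. The solution shows that the auction earns at least second-price revenue even when it allocates inefficiently.

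The analysis has three limits. First, bidders are symmetric, and Example 2 shows that an asymmetric theory must deal with multiple equilibrium outcomes. Second, the closed form needs the conditions of Theorem 1(iii); other models are solved only by the finite procedure or its limit. Third, Theorem 2 shows that concavity fails in some conditionally i.i.d. models. Lemma 1 and Theorem 3 still apply to them, but an explicit solution would require a different method.

## A Omitted proofs

### A.1 Proof of Lemma 1

*Step 1: equilibrium strategies are interchangeable.* A bid above one's value is strictly worse than zero, so consider only strategies with $b\le v$. Let $P(\sigma,\tau)$ be the probability that strategy $\sigma$ wins against $\tau$, and put

$$A(\sigma,\tau)=P(\sigma,\tau)-\tfrac12-\mathbb E_\sigma[b/v]+\mathbb E_\tau[b/v].$$

Then $A(\sigma,\tau)=-A(\tau,\sigma)$. Dividing a type's payoff by its value does not change its best responses, so $\sigma$ is a best response to $\tau$ if and only if it maximizes $A(\cdot,\tau)$.

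If $(\sigma,\tau)$ is an equilibrium, then $A(\sigma,\tau)\ge A(\tau,\tau)=0$, and likewise $A(\tau,\sigma)\ge0$. Both are therefore zero, and both strategies belong to

$$\mathcal E=\{\sigma:A(\sigma',\sigma)\le0\text{ for all }\sigma'\}.$$

Conversely, any $\sigma,\tau\in\mathcal E$ satisfy $A(\sigma,\tau)=0$ and so form an equilibrium.

Ties have probability zero in equilibrium, since a type that ties with positive probability gains by bidding slightly more. Apply this to $(\sigma,\sigma)$ for $\sigma\in\mathcal E$. Bids are i.i.d. given $\theta$, so $G^\sigma_\theta$ has no atoms for almost every $\theta$.

*Step 2: bounds on an interval.* For $\sigma\in\mathcal E$, define the measure $C_\sigma(J)=\mathbb E_\sigma[\mathbf 1\{b\in J\}/v]$. Because $b\le v$, it is finite on $(\alpha,\infty)$ for every $\alpha>0$. For $J=(a,a']$ with $a>0$, let

$$\Delta_\sigma(J)=\int_J(a+a'-2x)\,C_\sigma(dx).$$

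Let bidder 1 use $\sigma$ against any $\tau\in\mathcal E$. A type $s$ whose best response $b$ lies in $J$ gains nothing by moving to $a$ or $a'$. Hence

$$W_s(b)-W_s(a)\ge\frac{b-a}{v(s)},\qquad W_s(a')-W_s(b)\le\frac{a'-b}{v(s)}. \tag{A.1}$$

Taking expectations gives

$$\begin{aligned}\Pr(a<b_2<b_1\le a')&\ge\int_J(x-a)\,dC_\sigma,\\ \Pr(a<b_1<b_2\le a')&\le\int_J(a'-x)\,dC_\sigma.\end{aligned} \tag{A.2}$$

When $\tau=\sigma$, the two probabilities are equal, so $\Delta_\sigma\ge0$.

Write $J_a=(a,a+h]$. By Fubini's theorem,

$$\int_\alpha^\infty\Delta_\sigma(J_a)\,da=\int_{J_\alpha}(x-\alpha)(\alpha+h-x)\,dC_\sigma\le\frac{h^2}{4}C_\sigma(J_\alpha).$$

Since $C_\sigma(J_\alpha)\to0$ as $h\to0$, the Cauchy–Schwarz inequality gives, for $0<\alpha<\alpha'<\infty$,

$$\frac1h\int_\alpha^{\alpha'}\sqrt{\Delta_\sigma(J_a)}\,da\longrightarrow0. \tag{A.3}$$

*Step 3: part (i).* Let $\sigma,\tau\in\mathcal E$ and $D_\theta=G^\sigma_\theta-G^\tau_\theta$. Use the same symbols for the associated measures. Under $(\sigma,\tau)$, both bids lie in $J$ with probability $\mathbb E[G_\theta^\sigma(J)G_\theta^\tau(J)]$. Applying (A.2) to both bidders gives

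$$\mathbb E[G^\sigma_\theta(J)G^\tau_\theta(J)]\ge\int_J(x-a)\,d(C_\sigma+C_\tau).$$

The profile $(\sigma,\sigma)$ gives $\mathbb E[G^\sigma_\theta(J)^2]\le2\int_J(a'-x)\,dC_\sigma$, and similarly for $\tau$. Therefore

$$\mathbb E[D_\theta(J)^2]\le2\Delta_\sigma(J)+2\Delta_\tau(J).$$

By Minkowski's inequality and (A.3), $h^{-1}\int_\alpha^{\alpha'}D_\theta(J_a)\,da$ tends to zero in $L^2$. By continuity, it also tends to $D_\theta(\alpha')-D_\theta(\alpha)$ almost surely. Letting $\alpha'\to\infty$ gives $D_\theta(\alpha)=0$ almost surely. Taking all rational $\alpha$ proves $G^\sigma_\theta=G^\tau_\theta$.

These distributions determine revenue and the functions $W_s$, hence interim payoffs. Surplus is revenue plus payoffs.

*Step 4: part (ii).* Consider $(\sigma,\sigma)$. On the event $b_1\in J$, let $\ell\ge0$ be the slack in the first inequality of (A.1). The two probabilities in (A.2) are equal, so $\mathbb E[\ell\,\mathbf 1\{b_1\in J\}]\le\Delta_\sigma(J)$. Also, (A.1) gives $W_s(a')-W_s(a)\le|J|/v(s)+\ell$.

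Fix $\bar w>0$. Put $w_i=\min\{v(s_i),\bar w\}$ and $V(J)=\mathbb E[w_1\mathbf 1\{b_1\in J\}]$. Then

$$\begin{aligned}V(J)^2&\le\mathbb E[w_1w_2\mathbf 1\{b_1,b_2\in J\}]\\&\le\mathbb E[w_1^2\mathbf 1\{b_1,b_2\in J\}]\\&\le|J|\,V(J)+\bar w^2\Delta_\sigma(J).\end{aligned}$$

The first line uses conditional independence and Jensen's inequality. The second uses symmetry and $2w_1w_2\le w_1^2+w_2^2$. The third uses the two preceding bounds.

It follows that $V(J)\le|J|+\bar w\sqrt{\Delta_\sigma(J)}$. Apply this to $J_a$, integrate over $a\in(\alpha,\alpha')$ and divide by $h$. By (A.3), $V((\alpha,\alpha'])\le\alpha'-\alpha$. Now let $\bar w\to\infty$. Since bids have no atoms, the bound extends to all intervals. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $S(b)$, $0<b<\bar b$, be sets of types that weakly shrink as $b$ rises. Suppose each $\lambda_{S(b)}$ is finite, tends to zero at infinity, and is attained wherever it is positive. If $\mu(ds,db)=\omega_{S(b)}(ds)\,db$ has the type marginal required of a strategy, then it is a symmetric equilibrium.*

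*Proof.* Fix $S=S(b)$. The function $\lambda_S$ is convex and nonincreasing. Almost everywhere, its derivative is $-1/r(y_S(k))$ if $\lambda_S(k)>0$ and zero otherwise. Hence, for $\rho>0$,

$$\begin{aligned}\psi_S(\rho):=\int\min\{\rho,r(t)\}\,\omega_S(dt)&=\int_0^\infty\min\{1,-\rho\lambda_S'(k)\}\,dk\\&=\inf_{k>0}\{k+\rho\lambda_S(k)\}.\end{aligned}$$

The last equality holds because $k+\rho\lambda_S(k)=\int_0^k1+\int_k^\infty(-\rho\lambda_S')$ and $-\lambda_S'$ is nonincreasing.

This formula has three consequences:

- $\psi_S$ weakly falls when $S$ shrinks;
- $\psi_S(r(s))\ge\gamma(s)$ for every $s\in S$;
- equality holds at each $s=y_S(k)$, hence $\omega_S$-almost everywhere.

Set $\psi_{S(x)}=0$ for $x\ge\bar b$. By (1), type $s$ earns

$$\int_0^b\left[\frac{\psi_{S(x)}(r(s))}{\gamma(s)}-1\right]dx$$

from the bid $b$. The integrand is nonincreasing in $x$. For $\mu$-almost every $(s,b)$ it vanishes at $x=b$, so $b$ is a best response. ∎

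**Part (i).** The function $\Phi(s)=\int\min\{r(s),r(t)\}\,dt$ depends on $s$ only through $r(s)$. Distinct types therefore have distinct pairs $(r,\gamma)$, and $y_S(k)$ is unique except at finitely many $k$. For nonempty $S$, the measure $\omega_S$ is nonzero and is carried by $S$. Each stage thus has finite length and exhausts at least one type. At the end, type $j$ has used exactly its mass $m_j$, so Lemma 2 applies.

**Part (ii).** Let $r_n,v_n,\Phi_n$ be the discretized functions before normalization. They converge almost everywhere to $r,v,\Phi$, and

$$r_n\le r+r(\tfrac12),\qquad v_n\le v+v(\tfrac12). \tag{A.4}$$

The normalizing constants therefore tend to one. Each $\mu_n$ has a uniform type marginal and satisfies $b\le v_n(s)$, so the sequence is tight. Pass to a subsequence with weak limit $\mu$.

For $\delta>0$ and large $n$, $v_n\Phi_n$ is bounded away from zero on $(\delta,1)$. Lemma 1(ii) gives $\mu_n(b\in J)\le\delta+c_\delta|J|$ for a constant $c_\delta$. Hence $\mu$ has no bid atoms.

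Let $s$ be a continuity point of $r$ and $v$. The functions $t\mapsto r_n(\min\{s,t\})$ converge boundedly, almost everywhere, to a function with countably many discontinuities. Thus $W^n_s(b)\to W_s(b)$ for every $b$. The convergence is uniform in $b$ because $W_s$ is a continuous c.d.f.

Let $R(s,b)$ be the amount by which the bid $b$ falls short of type $s$'s best payoff against $\mu$, capped at one. Since $\mu_n$ is an equilibrium of its own model, $\mu_n$-almost everywhere

$$R(s,b)\le\min\Big\{1,\ 2\sup_x|v_n(s)W^n_s(x)-v(s)W_s(x)|\Big\}.$$

Dominated convergence gives $\int R\,d\mu_n\to0$. The function $R$ is bounded and is continuous except at countably many types. Therefore $\int R\,d\mu=0$, and $\mu$ is an equilibrium.

**Part (iii).** For $t>s$ we have $\Phi(t)-\Phi(s)\le(1-s)(r(t)-r(s))$ and $v(t)\ge v(s)$. Consequently,

$$d(s)\le\frac{1-s}{v(s)},\qquad K(s)\ge\frac{N(s)}{v(s)}>0,\qquad T(s)\le\frac{N(s)}{K(s)}\le v(s). \tag{A.5}$$

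Put $f_k=(\gamma-k)/r$. The inequality $K(y)\ge k$ is equivalent to $f_k(y)\ge d(y)$. By the definition of $d$,

$$K(y)\ge k\iff f_k(y)\ge0\ \text{ and }\ f_k(y)\ge f_k(t)\text{ for all }t>y. \tag{A.6}$$

For $0<b<T(1^-)$, take $S(b)=[e(b),1)\cap(0,1)$. We check the hypotheses of Lemma 2.

*The rates.* Fix $b$ and write $e=e(b)$ and $S=S(b)$. If $e=0$, then $T>b$ everywhere, and (A.5) gives $K(0^+)=0$. So in every case the set $\{y\in S:K(y)\ge k\}$ is either empty or has a least element $y(k)>0$.

Suppose it is nonempty. By (A.6), $f_k(y(k))$ is nonnegative and at least as large as $f_k$ at every higher type. For $t\in S$ below $y(k)$, any maximizer of $f_k$ on $[t,y(k)]$ satisfies the right side of (A.6), so it must equal $y(k)$. Hence $y(k)$ maximizes $f_k$ on $S$, and we use it in (2).

Suppose it is empty. Then $f_k<d$ on $S$, and $d(y)\to0$ as $y\to1$. If $f_k(t)>0$ for some $t\in S$, then $f_k$ attains a positive maximum on $[t,1)$, contradicting (A.6). Hence $\lambda_S(k)=0$.

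Thus $\lambda_S$ is finite and vanishes for $k>\sup_SK$. It is positive for $k<\sup_SK$ because $\gamma\ge K$. If $\sup_SK=\infty$, then $y(k)\to1$ and $K(y(k))=k$ for large $k$, so $\lambda_S(k)=d(y(k))\to0$. Finally, (2) gives

$$\int_{(0,s]}r\,d\omega_S=\big|\{k:y(k)\le s\}\big|=M(e,s)\,\mathbf 1\{e\le s\}. \tag{A.7}$$

*The type marginal.* The function $T$ is continuous by dominated convergence. Hence $\{b:e(b)\le s\}$ equals $(0,T(s))$ up to an endpoint, and integrating (A.7) over bids gives the right side of (4). It remains to show that

$$\int_0^{T(s)}M(e(b),s)\,db=N(s). \tag{A.8}$$

Fix $s$. Let $z(k)$ be the largest $y\in(0,s]$ with $K(y)\ge k$. If there is none, set $z(k)=0$ and $T(0)=0$. The set of $b\in(0,T(s))$ with $M(e(b),s)\ge k$ has length $T(z(k))$.

For $0<x\le s$, we have $M(x,s)\ge k$ if and only if $x\le z(k)$, and in that case $M(x,s)=M(x,z(k))$. The left side of (A.8) therefore equals

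$$\int_0^\infty T(z(k))\,dk=\int_0^\infty\!\!\int_0^s\mathbf 1\{M(x,s)\ge k\}\frac{r(x)}{M(x,s)}\,dx\,dk=N(s).$$

Since $r>0$, the type marginal is uniform. Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

Write $L=\Pi^{-1}$. Conditionally i.i.d. types make $\Pi$ positive semidefinite, so both $\Pi$ and $L$ are positive definite. Let $x(b)$ be the vector of the types' bid c.d.f.s. When there are no atoms, type $s$ earns $(\Pi x(b))_s/c_s-b$.

*(b) implies (a).* Consider the set of vectors $\psi$ with $L\psi\ge0$ and $\psi\ge c$ on $S$. It is closed and contains large multiples of $\Pi\mathbf 1$. Its elements are nonnegative because $\psi=\Pi L\psi$. By (b), it is closed under componentwise minima. A minimizer of $\sum_s\psi_s$ is therefore its least element $\psi_S$, and $\psi_S$ weakly falls when $S$ shrinks.

Let $g_S=L\psi_S$. If $g_S(s)>0$, then $s\in S$ and $\psi_S(s)=c_s$. Otherwise, by (b), the coordinate $\psi_S(s)$ could be lowered slightly without violating any constraint. Also $g_S\ne0$ when $S$ is nonempty, so the procedure terminates and defines a strategy.

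Under this strategy, $(\Pi x)'(b)=\psi_{S(b)}$ is nonincreasing. Every $W_s$ is thus concave, and each type's marginal payoff is zero wherever its density is positive. The strategy is an equilibrium.

*(a) implies (b).* Fix a type $s$ and $\varepsilon\in(0,1)$. Let $g^0_s=1$ and $g^0_t=\varepsilon$ for $t\ne s$, and choose values so that $c=\Pi g^0$. Take an equilibrium as in (a). By Lemma 1, $x$ is continuous and $x(0)=0$. The components of $\Pi x$ are concave, so $x$ is absolutely continuous. Write $g=x'$.

For almost every $b$ and every type $t$, two conditions hold. If $g_t(b)>0$, then $b$ is a best response for $t$, so $(\Pi g(b))_t=c_t$. If $x_t(b)<1$, then $t$ has a best response above $b$, so concavity gives $(\Pi g(b))_t\ge c_t$.

Until some type is exhausted, these conditions imply

$$(g-g^0)^\top\Pi(g-g^0)=-(g^0)^\top(\Pi g-c)\le0,$$

so $g=g^0$. Type $s$ is therefore exhausted at $b=1$, when every other type has used mass $\varepsilon$.

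For almost every $b$ slightly above one, concavity gives $\Pi g\le c$, and equality holds in every coordinate $t\ne s$. Hence $g_t=g^0_t-\delta L_{ts}$ for all $t$ and some $\delta\ge0$. From $g_s=0$ we get $\delta=1/L_{ss}$. Then $g_t\ge0$ gives $L_{ts}\le\varepsilon L_{ss}$ for $t\ne s$. Let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4

The equality in the statement holds because the winner's and loser's values sum to $v_1+v_2$. By Lemma 1, it suffices to prove the inequality for one equilibrium.

Begin with finitely many types. Fix a bid $b$ inside a stage of the procedure, with rates $\omega_j$ and residual masses $h_j$. Define the concave nondecreasing functions

$$\varphi(\rho)=\sum_jm_j\min\{\rho,r_j\},\quad \eta(\rho)=\sum_jh_j\min\{\rho,r_j\},\quad \psi(\rho)=\sum_j\omega_j\min\{\rho,r_j\}.$$

Then $\Phi_j=\varphi(r_j)$ and $1-W_j(b)=\eta(r_j)/\Phi_j$. Half of revenue is the integral over $b$ of

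$$\Pr(b_1>b)=\sum_jh_j\Phi_j=\int_0^\infty\varphi'\eta'\,d\rho.$$

Half of the loser's expected value is the integral over $b$ of $\sum_j\omega_jv_j\eta(r_j)$. It is therefore enough to show that

$$\int_0^\infty\varphi'\eta'\,d\rho\ \ge\ \sum_j\omega_jv_j\eta(r_j). \tag{A.9}$$

Types with $\omega_j>0$ have distinct values of $r$. Relabel these active types so that $r_1<\dots<r_p$, and hence $v_1\le\dots\le v_p$. Let a subscript $j$ denote evaluation at $r_j$. Since $\psi_j=\gamma_j$, we have

$$\varphi_j=v_j\psi_j,\qquad \eta_j=a_j\psi_j,\qquad\text{where }a_j=v_j(1-W_j(b)).$$

**Claim 1.** $a_1\le\dots\le a_p$.

*Proof.* Take active types $i<j$ and a bid $x<b$. Type $i$ belongs to $S(x)$, so

$$\beta:=\frac{\psi_{S(x)}(r_i)}{\varphi(r_i)}\ge\frac1{v_i}.$$

The function $\beta\varphi-\psi_{S(x)}$ vanishes at $r_i$. Any kink of $\psi_{S(x)}$ to the right of $r_i$ belongs to a type that is active at $x$ and has some value $w\ge v_i$. At that kink, $\psi_{S(x)}=\varphi/w\le\beta\varphi$. The difference $\beta\varphi-\psi_{S(x)}$ is concave between consecutive points of this list and nondecreasing after the last one. It is thus nonnegative on $[r_i,\infty)$.

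Evaluating at $r_j$ gives $W_j'(x)\le\beta=W_i'(x)$ for almost every $x<b$. Hence $W_j(b)\le W_i(b)$, and the claim follows from $v_j\ge v_i$. ∎

Let $\nabla z_j=z_j-z_{j-1}$, with all quantities of index zero set to zero. The derivatives $\varphi'$ and $\eta'$ are nonnegative and nonincreasing. Chebyshev's integral inequality on each $[r_{j-1},r_j]$ gives

$$\int_0^\infty\varphi'\eta'\,d\rho\ge\sum_{j=1}^p\frac{\nabla\varphi_j\,\nabla\eta_j}{\nabla r_j}.$$

Since $\nabla\psi_j/\nabla r_j=\sum_{i\ge j}\omega_i$, summation by parts gives

$$\sum_{j=1}^p\omega_jv_j\eta_j=\sum_{j=1}^p\frac{\nabla\psi_j\,\nabla(v\eta)_j}{\nabla r_j}.$$

The terms with $j=1$ in the two right-hand sums coincide. For $j\ge2$, direct expansion gives a discrete form of Picone's identity:

$$\nabla(v\psi)_j\,\nabla(a\psi)_j-\nabla\psi_j\,\nabla(va\psi)_j=\psi_{j-1}\psi_j\,\nabla v_j\,\nabla a_j.$$

The right side is nonnegative by Claim 1. This proves (A.9), and with it the theorem for finitely many types.

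For a general floor model, take $\mu_n\to\mu$ as in Theorem 1(ii). The finite result says that

$$\iint\big[b-v_n(s)\mathbf 1\{b<b'\}\big]\,r_n(\min\{s,t\})\,\mu_n(ds,db)\,\mu_n(dt,db')\ge0.$$

By (A.4) and $b\le v_n(s)$, the integrand is bounded in absolute value by

$$\big(v(s)+v(\tfrac12)\big)\big(r(\min\{s,t\})+r(\tfrac12)\big).$$

This function of $(s,t)$ is integrable. Indeed, $\int v\Phi=\mathbb E[v]<\infty$, and $\int v<\infty$ because $\Phi$ is bounded away from zero on $[\frac12,1)$.

The type marginals are fixed, so replacing $r_n,v_n$ by $r,v$ changes the integral by an amount that tends to zero. The resulting integrand is uniformly integrable. It is continuous $\mu\otimes\mu$-almost everywhere because $\mu$ has no bid atoms. The inequality therefore passes to the equilibrium $\mu$. ∎
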